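# Long semigraphoid inferences from Gray codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Matúš that over $n\geqslant 3$ elements there is a semigraphoid inference of length $2^{n-2}-1$. Such an inference is read off from any Hamiltonian path of the $(n-2)$-dimensional cube by coloring the edges of the path alternately with two colors. The same argument shows that this inference is not shortened by the global rules, by the pseudographoid axiom or by its dual.

## 1. Introduction

Let $\mathcal R(\widehat n)$ consist of the couples $(ij|K)$ formed by a two-element subset $ij$ of $\widehat n=\{1,\dots,n\}$ and a set $K\subseteq\widehat n-ij$. *Semigraphoids* are the subsets of $\mathcal R(\widehat n)$ closed under the rule

$$(ij|kL),\ (ik|L)\quad\vdash\quad (ik|jL),\ (ij|L),$$

where $i,j,k$ are distinct and lie outside $L$. For $\mathcal L\subseteq\mathcal R(\widehat n)$ put $\mathcal L^{(0)}=\mathcal L$, and let $\mathcal L^{(r+1)}$ be $\mathcal L^{(r)}$ together with the conclusions of all instances of the rule whose premises are in $\mathcal L^{(r)}$. These sets grow to $\mathfrak c(\mathcal L)$, the least semigraphoid containing $\mathcal L$. The first $r$ with $\mathcal L^{(r)}=\mathfrak c(\mathcal L)$ is the *length of inference* $s_{\mathcal L}$.

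This note gives a new proof of the following theorem of Matúš [4].

*For every $n\geqslant3$ there is a set $\mathcal L\subseteq\mathcal R(\widehat n)$ with*

$$|\mathcal L|=2^{n-2},\qquad |\mathfrak c(\mathcal L)|=3\cdot2^{n-2}-2\qquad\text{and}\qquad s_{\mathcal L}=2^{n-2}-1 .$$

The plan is to derive the couples $(12|A)$ one after another, changing $A$ by one element at a time. Each change can be made by the rule with $i=1$ or with $i=2$, and alternating the two choices excludes all shortcuts. Section 2 fixes terminology, and the proof occupies Sections 3 and 4. The supplements in [4] on global and graphoid inference based on $\mathcal L$ are recovered in Section 5. Earlier work is discussed in Section 6; none of its results is used.

As in [4], an element also stands for its singleton, and juxtaposition means union and is performed before set difference. Thus $V-12$ is $V\setminus\{1,2\}$.

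## 2. Knees and belts

Two terms are borrowed from [1]. For distinct $i,j,k$ outside $L$, the set

$$(i,jk|L)_\star=\{(ij|L),\ (ij|kL),\ (ik|L),\ (ik|jL)\}$$

is a *belt*. Its *knees* are the four pairs

$$\{(ij|V-j),\ (ik|V-k)\},\qquad L\subseteq V\subseteq jkL .$$

The knees with $V=kL$ and $V=jL$ partition the belt and will be called its *halves*. They are the two sides of the semigraphoid rule, and exchanging $j$ with $k$ exchanges them. So an inference step adds to a set exactly the belts of which it contains a half.

## 3. A semigraphoid from a colored path

Let $n\geqslant3$ and $m=2^{n-2}-1$. The *cube* is the graph on the subsets of $\widehat n-12$ with the edges $\{A,kA\}$, $k\notin A$; here $k$ is the *direction* of the edge. Fix any Hamiltonian path $A_0,A_1,\dots,A_m$ of the cube. One is supplied by the reflected Gray code [2]: take the list $3,\emptyset$ for $n=3$, and pass from $n$ to $n+1$ by appending the reversed list with $n+1$ added to every set.

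Give the edge $e_t=\{A_{t-1},A_t\}$ the color $1$ for $t$ odd and the color $2$ for $t$ even. Edges off the path stay uncolored. Then

*no edge has two colors, and no two edges of the same color meet.*

If $e_t=\{A,kA\}$ has color $a$, and $b$ is the other color, put

$$\mathcal B_t=(a,bk|A)_\star=\{(12|A),\ (12|kA),\ (ak|A),\ (ak|bA)\},$$

and let $\mathcal K=\mathcal B_1\cup\dots\cup\mathcal B_m$. By this definition, every couple of $\mathcal K$ has $1$ or $2$ before the bar, and a couple $(ak|K)$ with $a\in12$ and $k\notin12$ satisfies

$$(ak|K)\in\mathcal K\iff\text{the edge }\{K-12,\ kK-12\}\text{ has color }a. \tag{1}$$

Everything rests on the following observation.

$(\dagger)$ *If a knee of a belt $(i,jk|L)_\star$ lies in $\mathcal K$, then $i\in12\subseteq ijk$ and the belt is one of $\mathcal B_1,\dots,\mathcal B_m$.*

Indeed, let the knee be $\{(ij|V-j),(ik|V-k)\}$. For $l\notin12$ denote by $f_l$ the edge of direction $l$ at the vertex $V-12$ of the cube. If $i\notin12$, then $jk=12$, and by (1) the edge $f_i$ has both colors. If $i\in12$ and $j,k\notin12$, then by (1) the edges $f_j$ and $f_k$, which meet, both have color $i$. Neither is possible. Hence $ij=12$, up to exchanging $j$ with $k$. Now (1) says that $f_k=\{L,kL\}$ is an edge $e_t$ of color $i$, and so $(i,jk|L)_\star=\mathcal B_t$. This proves $(\dagger)$.

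In particular, $\mathcal K$ is a semigraphoid.

## 4. Inference along the path

Write $x_t=(12|A_t)$. The couples $x_{t-1}$ and $x_t$ lie in different halves of $\mathcal B_t$, so these halves can be named

$$\{x_{t-1},y_t\}\quad\text{and}\quad\{x_t,z_t\}.$$

For example, the path $3,\emptyset,4,34$ gives the following belts for $n=4$.

| $t$ | color | $x_{t-1},\ y_t$ | $x_t,\ z_t$ |
|---|---|---|---|
| 1 | 1 | $(12\vert 3),\ (13\vert\emptyset)$ | $(12\vert\emptyset),\ (13\vert 2)$ |
| 2 | 2 | $(12\vert\emptyset),\ (24\vert 1)$ | $(12\vert 4),\ (24\vert\emptyset)$ |
| 3 | 1 | $(12\vert 4),\ (13\vert 24)$ | $(12\vert 34),\ (13\vert 4)$ |

The $3m+1$ couples $x_t,y_t,z_t$ are distinct: the path repeats no vertex, and each of $y_t,z_t$ has the form $(ak|K)$ with $k\notin12$, which determines the edge $e_t$ as in (1). Put

$$\mathcal L=\{x_0,y_1,\dots,y_m\}.$$

We claim that

$$\mathcal L^{(r)}=\mathcal L\cup\{x_1,z_1,\dots,x_r,z_r\},\qquad 0\leqslant r\leqslant m. \tag{2}$$

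This is trivial for $r=0$. If it holds for some $r<m$, then $\mathcal L^{(r)}\subseteq\mathcal K$, so by $(\dagger)$ the next step can add no belts other than the $\mathcal B_t$. Those with $t\leqslant r$ are already contained in $\mathcal L^{(r)}$. Those with $t>r+1$ meet $\mathcal L^{(r)}$ only in $y_t$, and thus have no knee there. The belt $\mathcal B_{r+1}$ has the half $\{x_r,y_{r+1}\}$ in $\mathcal L^{(r)}$. Therefore exactly $x_{r+1}$ and $z_{r+1}$ are added, and (2) follows.

The sequence thus increases strictly until it reaches the semigraphoid $\mathcal L^{(m)}=\mathcal K$. Hence $s_{\mathcal L}=m$, $|\mathcal L|=m+1$ and $|\mathfrak c(\mathcal L)|=3m+1$. Since $m=2^{n-2}-1$, the theorem is proved.

## 5. Global inference and graphoids

For disjoint $I,J,K\subseteq\widehat n$, let $(I,J|K)_\star$ be the set of couples $(ij|M)$ with $i\in I$, $j\in J$ and $K\subseteq M\subseteq IJK-ij$. This extends the notation for belts. For disjoint $I,J,K,L$, the *global* semigraphoid, pseudographoid and dual pseudographoid rules infer $(I,JK|L)_\star$ from the respective premises

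$$(I,J|KL)_\star\cup(I,K|L)_\star,\qquad (I,J|KL)_\star\cup(I,K|JL)_\star,\qquad (I,J|L)_\star\cup(I,K|L)_\star .$$

The *local* rules are their instances with singletons $I,J,K$. Each of these infers a belt from one of its knees. Graphoids are the sets closed under the first two local rules.

*The inference sequence based on the above set $\mathcal L$ remains (2), with length $2^{n-2}-1$, when any of these local or global rules are admitted along with the semigraphoid rule.*

A rule with $I$, $J$ or $K$ empty infers nothing new. Suppose that all three sets are nonempty and that the premise lies in $\mathcal K$. Let $V$ be $KL$, $JKL$ or $L$, according to the rule. The premise contains $(il|V-l)$ for all $i\in I$ and $l\in JK$. By $(\dagger)$, we have $i\in12\subseteq ijk$ for every $i\in I$ and all distinct $j,k\in JK$. So $I$ consists of one element of $12$, and the other element belongs to every two-element subset of $JK$. This forces $|JK|=2$.

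Within $\mathcal K$, therefore, the rules can only infer a belt $\mathcal B_t$ from one of its knees. Thus $\mathcal K$ is closed under all of them, and the proof of (2) applies without change.

## 6. Comparison with earlier work

The chain of halves in Section 4 and the choice of $\mathcal L$ within it are due to Matúš [4]. His semigraphoid is defined by a doubling recursion in $n$. Shortcuts are excluded there by an induction that describes its couples explicitly, keeps track of the components of an associated graph, and inspects the possible neighbours of each new couple.

Unfolding that recursion yields the set $\mathcal K$ of the reflected code from Section 3, so the original example is a special case of the present one. What is new here is that the alternating coloring alone excludes shortcuts, on any path. The induction on $n$ and its neighbour analysis are thereby replaced by $(\dagger)$, which also covers the global and graphoid rules. Long paths in cubes serve a similar purpose in slowing down bootstrap percolation, see [3].

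The set $\mathcal L$ has exponential size, as in [4]. The question raised there, whether polynomially many couples can start an exponentially long inference, is not addressed by this argument.

## References

[1] T. Boege and T. Kahle (2019) Construction methods for gaussoids. arXiv:1902.11260.

[2] F. Gray (1953) Pulse code communication. U.S. Patent 2,632,058.

[3] I. Hartarsky (2017) Maximal bootstrap percolation time on the hypercube via generalised snake-in-the-box. arXiv:1707.09214.

[4] F. Matúš (2002) Lengths of semigraphoid inferences. *Annals of Mathematics and Artificial Intelligence* **35** 287–294.
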